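# A SHORT PROOF OF THE BIAS BOUND FOR THE EXPONENTIALIZED SAEM ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model outside the curved exponential family can be fitted with the SAEM algorithm by turning some parameters into Gaussian latent variables of variance $\sigma^2$. Debavelaere and Allassonnière bounded the distance between the resulting estimate and the critical points of the original likelihood. We derive their theorem, with a better exponent, from one elementary estimate on the gradient of a Gaussian convolution. The proof is the same in every dimension and covers every case that they prove. In dimension two or more, their rate is printed under a weaker hypothesis than their proof uses. We show by an example that it is false under that hypothesis alone.

**Mathematics Subject Classification.** 62F12, 62L20.

*Keywords and phrases:* SAEM algorithm, exponentialization, Gaussian smoothing, critical points.

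## 1. INTRODUCTION

The likelihood of a latent variable model is an integral which can rarely be computed. The Stochastic Approximation Expectation Maximization (SAEM) algorithm of [2] maximizes it by simulation, but its convergence theory requires a curved exponential model. When a parameter $\psi\in\mathbb R^m$ is incompatible with this structure, [5] replace it by a Gaussian latent variable with unknown mean $\bar\psi$ and covariance $\sigma^2I_m$. The algorithm then returns an estimate $\bar\psi_\sigma$, which is biased in general.

This bias is the subject of the main result of Debavelaere and Allassonnière [1, Thm. 3.5]. Let $g$ be the original likelihood and $\mathcal L$ its set of critical points. The theorem makes three assertions:

- $d(\bar\psi_\sigma,\mathcal L)\to0$ as $\sigma\to0$;
- $d(\bar\psi_\sigma,\mathcal L)\le c\,\sigma^{2/(l+2)}$, under a condition on the derivatives of $g$ up to order $l$;
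- $\bar\psi_\sigma$ tends to the barycenter of $g$ as $\sigma\to\infty$.

The first two are obtained in [1] by balancing the central part of a Gaussian integral against its tails. This requires a discussion of signs and computations with the error function. For $m\ge2$, a separate appendix also has to change basis and control the mixed derivatives.

In this paper, we bound $\nabla g(\bar\psi_\sigma)$ first and deduce the distance afterwards. The point $\bar\psi_\sigma$ is critical for a Gaussian smoothing of $g$, and smoothing changes the gradient very little. Hence $\nabla g(\bar\psi_\sigma)$ is small. The first assertion follows by continuity and the second by Taylor's formula.

These tools are classical. Errors of order $\sigma$ and $\sigma^2$ for the smoothed gradient are given in [9] under global Lipschitz conditions, and functions of polynomial growth are considered in [6]. For likelihoods, the closest results are the approximations of the score in [4] and [3, Thm. 1]. The stability of critical points under $C^1$ convergence is standard (see [8, Lem. 2]), and we pass from the gradient to the distance through an inequality of Łojasiewicz type [7]. For the third assertion we keep the short argument of [1]. All the estimates that we need are proved below.

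One part of [1, Thm. 3.5] cannot be proved as printed. For $m\ge2$, the rate is stated under a condition along the coordinate axes, whereas its proof uses a negative definite Hessian. In Section 3, we prove the rate under a hypothesis which is exactly that of [1] for $m=1$, and which includes all invertible Hessians for $m\ge2$. In Section 4, we show that the condition along the axes is not sufficient.

## 2. THE SAEM ALGORITHM AND THE EXPONENTIALIZED MODEL

This section fixes the notation and recalls how $\bar\psi_\sigma$ is defined. The observation is fixed and omitted throughout.

### 2.1. The algorithm and its convergence

A model with latent variable $\zeta$ and parameter $\eta$ is curved exponential if its complete likelihood, with respect to some $\sigma$-finite measure, is
$$\exp\big(-\Psi(\eta)+\langle S(\zeta),\Phi(\eta)\rangle\big).$$
Let $\hat\eta(s)$ maximize $-\Psi+\langle s,\Phi\rangle$. At iteration $k$, the SAEM algorithm draws $\zeta_k$, given the past, from the conditional law of $\zeta$ under $\eta_{k-1}$. It then sets
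$$S_k=S_{k-1}+\gamma_k\big(S(\zeta_k)-S_{k-1}\big),\qquad \eta_k=\hat\eta(S_k).$$
We group the conditions called (M1)–(M5), (SAEM1)–(SAEM4) and (A) in [1] as follows.

- **(H1)** The parameter space is open, and the convex hull of the range of $S$ lies in an open set $\mathcal S\subset\mathbb R^{n_s}$. The functions $\Psi$ and $\Phi$ are $C^2$. The conditional mean and covariance of $S(\zeta)$ exist and are respectively $C^1$ and continuous in $\eta$. The map $\hat\eta$, defined on $\mathcal S$, and the observed log-likelihood are $C^1$ and $n_s$ times differentiable. The observed likelihood can be differentiated under the integral sign.
- **(H2)** $0\le\gamma_k\le1$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.
- **(H3)** Almost surely, $(S_k)$ stays in a compact subset of $\mathcal S$.

Under these conditions, the distance from $\eta_k$ to the set of critical points of the observed likelihood tends to $0$ almost surely [2, Thm. 5]. This set is closed, so it contains every cluster point of $(\eta_k)$.

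### 2.2. The exponentialized model

Consider a complete likelihood of the form
$$f(z,\theta,\psi)=\exp\big(-\Psi(\theta)+\langle S(z),\Phi(\theta)\rangle\big)\,h(z,\psi),$$
with observed likelihood $g(\theta,\psi)=\int f(z,\theta,\psi)\,\mu(dz)$. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_m)$. The exponentialized model has latent variable $(z,\psi)$, parameter $(\theta,\bar\psi)$ and complete likelihood $f(z,\theta,\psi)\,\varphi_\sigma(\psi-\bar\psi)$.

This model is curved exponential. We assume that it satisfies (H1)–(H3) for every $\sigma>0$, and we call $(\theta_\infty,\bar\psi_\sigma)$ the limit of the algorithm. Any cluster point would do equally well.

We follow the convention of [1], in which $g(\psi):=g(\theta_\infty,\psi)$ is one function that does not depend on $\sigma$ (see also Rem. 3.6). The observed likelihood of the exponentialized model is then the convolution
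$$g_\sigma=g*\varphi_\sigma .$$
It is finite and positive by (H1).

## 3. DISTANCE FROM THE LIMIT TO THE CRITICAL SET

We first write the equation satisfied by $\bar\psi_\sigma$. We then compare the gradients of $g_\sigma$ and $g$, and deduce the theorem.

### 3.1. Equation of the limit point

Fix $\sigma>0$. For $x$ in a bounded set, $\varphi_\sigma(x-v)$ and $\|\nabla\varphi_\sigma(x-v)\|$ are at most a constant times $\varphi_{2\sigma}(v)$. Since $g_{2\sigma}(0)<\infty$, the function $g_\sigma$ is $C^1$ and $\nabla g_\sigma=g*\nabla\varphi_\sigma$. By Section 2, almost surely,
$$0=\nabla g_\sigma(\bar\psi_\sigma)=\frac1{\sigma^2}\int_{\mathbb R^m}(v-\bar\psi_\sigma)\,g(v)\,\varphi_\sigma(v-\bar\psi_\sigma)\,dv. \tag{3.1}$$
This is the equation of [1, Thm. 3.1]. It is all that we use about the algorithm.

### 3.2. Effect of the smoothing on the gradient

For a compactly supported function, the gradient of the smoothing is a local average of the gradient. A cutoff reduces $g$ to this case.

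**Lemma 3.1.** *Let $K\subset\mathbb R^m$ be compact. As $\sigma\to0$,*
$$\sup_K\|\nabla g_\sigma-\nabla g\|=\begin{cases}o(1)&\text{if } g\text{ is }C^1,\\ O(\sigma)&\text{if } g\text{ is }C^2,\\ O(\sigma^2)&\text{if } g\text{ is }C^3.\end{cases}$$

*Proof.* Let $\chi:\mathbb R^m\to[0,1]$ be smooth, compactly supported and equal to $1$ within distance $1$ of $K$. Set $G=\chi g$ and let $Z\sim\mathcal N(0,I_m)$. Writing $g=G+(g-G)$ gives, for $x\in K$,
$$\nabla g_\sigma(x)-\nabla g(x)=\mathbb E\big[\nabla G(x+\sigma Z)-\nabla G(x)\big]+\int_{\|v\|\ge1}(g-G)(x-v)\,\nabla\varphi_\sigma(v)\,dv .$$

The expectation has the required order, uniformly in $x$. In the $C^1$ case, $\nabla G$ is bounded and uniformly continuous. In the $C^2$ case, it is Lipschitz. In the $C^3$ case, the bracket equals $\sigma\nabla^2G(x)Z+O(\sigma^2\|Z\|^2)$, and $\mathbb EZ=0$.

For the integral, take $\|v\|\ge1$ and $\sigma\le1/2$. With $C$ depending only on $m$,
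$$\sigma^{-2}\|\nabla\varphi_\sigma(v)\|\le\big(\|v\|/\sigma\big)^{m+4}e^{-\|v\|^2/(2\sigma^2)}\le Ce^{-\|v\|^2/(8\sigma^2)}\le Ce^{-\|v\|^2/2}.$$
As $0\le g-G\le g$, the norm of the integral is at most a constant times $\sigma^2g_1(x)$. The continuous function $g_1$ is bounded on $K$. $\square$

### 3.3. Bound on the distance between $\bar\psi_\sigma$ and the critical set

**Theorem 3.2.** *Let $g:\mathbb R^m\to[0,\infty)$ be $C^1$, with $0<g_\sigma<\infty$ for all $\sigma>0$, and let $\mathcal L=\{\nabla g=0\}$. Let $(\bar\psi_\sigma)_{\sigma>0}$ be solutions of (3.1) lying in a compact set $K$.*

*(i) We have $d(\bar\psi_\sigma,\mathcal L)\to0$ as $\sigma\to0$.*

*(ii) Suppose that $\mathcal L$ is finite, that $g$ is $C^l$ with $l\ge2$, and that*

> **(D′)** *at each $a\in\mathcal L$, the first nonzero homogeneous term $P_a$ of the Taylor expansion of $g(a+\cdot)-g(a)$ has degree at most $l$, and $\nabla P_a(v)\ne0$ for $v\ne0$.*

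*Then, as $\sigma\to0$,*
$$d(\bar\psi_\sigma,\mathcal L)=\begin{cases}O(\sigma)&\text{if }l=2,\\ O\big(\sigma^{2/(l-1)}\big)&\text{if }l\ge3.\end{cases} \tag{3.2}$$
*In particular, for every $c>0$ and all sufficiently small $\sigma$,*
$$d(\bar\psi_\sigma,\mathcal L)\le c\,\sigma^{2/(l+2)}. \tag{3.3}$$

*(iii) If $g$ and $v\mapsto vg(v)$ are integrable, then*
$$\bar\psi_\sigma\xrightarrow[\sigma\to\infty]{}\frac{\int v\,g(v)\,dv}{\int g(v)\,dv}.$$

**Remark 3.3.** In [1], the bound (3.3) is stated under the following condition.

> **(D)** For each $a\in\mathcal L$ and each $k\le m$, there is $1\le i\le l$ such that $\partial^ig/\partial\psi_k^i(a)\ne0$.

For $m=1$, the polynomial $P_a$ is a monomial, so (D) and (D′) coincide. Since $c$ is arbitrary in (3.3), we also recover the explicit constant of [1, Rem. 3.8].

For $m\ge2$, the proof in [1] is written for $l=2$ and takes the Hessian to be negative definite [1, Sect. A.2]. With $l=2$, condition (D′) only asks that the Hessian be invertible. Under (D) alone, (3.3) is false by Proposition 4.1.

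**Remark 3.4.** The continuity of $\nabla g$ is also used in [1]. We do not need the boundedness of $g$, the compactness of $\mathcal L$ in (i), or the finiteness of the critical set of $g_\sigma$. Nor do we assume that the critical point nearest to $\bar\psi_\sigma$ is a maximum.

*Proof of Theorem 3.2.* Since $\nabla g_\sigma(\bar\psi_\sigma)=0$,
$$\|\nabla g(\bar\psi_\sigma)\|\le\sup_K\|\nabla g_\sigma-\nabla g\|. \tag{3.4}$$

**First step: Convergence as $\sigma\to0$.** By (3.4) and Lemma 3.1, $\nabla g(\bar\psi_\sigma)\to0$. Every cluster point of $\bar\psi_\sigma$ as $\sigma\to0$ therefore lies in $\mathcal L$. Since $K$ is compact, (i) follows.

**Second step: Rate of convergence.** Let $a\in\mathcal L$, and let $j\le l$ be the degree of $P_a$. Taylor's formula for $\nabla g$ gives
$$\nabla g(a+v)=\nabla P_a(v)+o(\|v\|^{j-1}).$$
The function $\|\nabla P_a\|$ is homogeneous of degree $j-1$ and has a positive minimum on the unit sphere. As $\mathcal L$ is finite, there is thus $\kappa>0$ such that
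$$\|\nabla g(x)\|\ge\kappa\,d(x,\mathcal L)^{l-1} \tag{3.5}$$
whenever $d(x,\mathcal L)$ is small enough. By (i), this applies to $x=\bar\psi_\sigma$ for small $\sigma$. By (3.4) and Lemma 3.1, the left-hand side is then $O(\sigma)$ if $l=2$ and $O(\sigma^2)$ if $l\ge3$. This proves (3.2). Both exponents in (3.2) exceed $2/(l+2)$, which gives (3.3).

**Third step: Limit as $\sigma\to\infty$.** Equation (3.1) reads
$$\bar\psi_\sigma\int g(v)\,e^{-\|v-\bar\psi_\sigma\|^2/(2\sigma^2)}\,dv=\int v\,g(v)\,e^{-\|v-\bar\psi_\sigma\|^2/(2\sigma^2)}\,dv .$$
The exponential is at most $1$, and it tends to $1$ pointwise because $\bar\psi_\sigma\in K$. Since $\int g>0$, dominated convergence gives (iii). $\square$

**Remark 3.5.** Condition (D′) serves only to obtain (3.5). Suppose instead that $g$ is $C^3$ and that $\|\nabla g\|\ge\kappa\,d(\cdot,\mathcal L)^q$ near $\mathcal L\cap K$, for some $\kappa,q>0$. The same proof gives $d(\bar\psi_\sigma,\mathcal L)=O(\sigma^{2/q})$. The rate $\sigma^{2/(l+2)}$ therefore holds whenever $q\le l+2$. This covers maxima of mixed orders, such as that of $1-\psi_1^2-\psi_2^4$.

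**Remark 3.6.** Suppose that $\theta_\infty$ varies with $\sigma$ inside a compact subset of the parameter space, and that $g$ and the required derivatives in $\psi$ are continuous in $(\theta,\psi)$. The proof of Lemma 3.1 is then uniform in $\theta$, because $g_1$ is jointly continuous by (H1). Its three estimates thus hold for $\|\nabla_\psi g(\theta_\infty,\bar\psi_\sigma)\|$.

## 4. A COUNTEREXAMPLE IN DIMENSION TWO

This section plays no role in the proof above. It shows why (D) had to be replaced when $m\ge2$: a likelihood can be curved along both axes and very flat along a diagonal.

### 4.1. Construction of the model

On $\mathbb R^2$, we use the orthonormal coordinates $u=(\psi_1+\psi_2)/\sqrt2$ and $w=(\psi_1-\psi_2)/\sqrt2$. Fix an integer $N\ge2$ and set
$$T(w)=\sum_{j=0}^N\frac{w^{2j}}{2^jj!},\qquad B(w)=\frac{1+w+w^2}8,$$
$$Q(u,w)=T(w)+u^2B(w),\qquad g=Q\,e^{-(u^2+w^2)/2}.$$
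We shall see that $0<g\le1$. Hence $g$ is the likelihood of one success in a Bernoulli trial of probability $g(\psi)$. In this model, $\theta$ is empty and $z$ is trivial.

**Proposition 4.1.** *This model has the following properties.*

*(a) The only critical point of $g$ is its maximum at $0$, and $\partial^2g/\partial\psi_k^2(0)=-3/8$ for $k=1,2$.*

*(b) Each $g_\sigma$ has finitely many critical points, and they lie in a ball independent of $\sigma$.*

*(c) Any choice of critical points $\bar\psi_\sigma$ of $g_\sigma$ satisfies, as $\sigma\to0$,*
$$d(\bar\psi_\sigma,\mathcal L)\sim\big(2^{N-3}N!\,\sigma^2\big)^{1/(2N+1)}.$$

*(d) For every $\sigma>0$ and all step sizes satisfying (H2), the exponentialized model satisfies (H1) and (H3).*

**Remark 4.2.** All the hypotheses of [1, Thm. 3.5] hold here with $l=2$. For $N=2$, however, the distance is equivalent to $\sigma^{2/5}$, which is not $O(\sigma^{1/2})$. Since $N$ is arbitrary, no positive exponent depending only on $l$ and $m$ is valid under (D).

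### 4.2. Verification of its properties

*Proof of Proposition 4.1.* We have $0<2B<T$. The rational functions $T'/T$ and $B'/B$ are bounded, and $|\partial_uQ|\le(1+u^2)B\le Q$. Hence $\|\nabla Q\|\le\Lambda Q$ for some constant $\Lambda$.

**First step: Critical points.** Put $t=\sigma^2/(1+\sigma^2)$. For a polynomial $F$, write $F_t(y)=\mathbb EF(y+\sqrt t\,Z)$, where $Z$ is a standard Gaussian of the appropriate dimension. Completing the square gives
$$g(v)\,\varphi_\sigma(x-v)=(1-t)\,e^{-(1-t)\|x\|^2/2}\;Q(v)\,\varphi_{\sqrt t}\big(v-(1-t)x\big). \tag{4.1}$$
Therefore
$$g_\sigma(x)=(1-t)\,e^{-(1-t)\|x\|^2/2}\,Q_t\big((1-t)x\big).$$
For $t=0$ this formula gives $g$ itself, and we include that case.

A point $x$ is critical if and only if $x=(\nabla Q_t/Q_t)((1-t)x)$. Averaging the bound on $\nabla Q$ gives $\|\nabla Q_t\|\le\Lambda Q_t$, so all critical points satisfy $\|x\|\le\Lambda$.

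Write $(1-t)x=(u,w)$. Since $Q_t=T_t+(u^2+t)B_t$, the first coordinate of the critical point equation is
$$u\,\big(Q_t-2(1-t)B_t\big)=0 .$$
As $Q_t\ge T_t>2B_t>0$, this means $u=0$. With $A_t=T_t+tB_t$, the second coordinate becomes
$$R_t(w):=(1-t)A_t'(w)-wA_t(w)=0 .$$
The polynomial $R_t$ has degree $2N+1$, which proves (b).

For $t=0$, we find $R_0=T'-wT=-w^{2N+1}/(2^NN!)$, so $\mathcal L=\{0\}$. Since $g$ is positive and vanishes at infinity, its maximum is $g(0)=1$. The expansion $g=1-\frac3{16}(\psi_1+\psi_2)^2+O(\|\psi\|^3)$ completes the proof of (a).

**Second step: Size of the bias.** The function $R_t(w)$ is a polynomial in $(t,w)$. Since $T_t$ is even and $B_t=B+t/8$, we have $R_t(0)=t(1-t)/8$. The equation $R_t(w)=0$ can thus be written
$$\frac{w^{2N+1}}{2^NN!}=t\,\rho(t,w),$$
where $\rho$ is a polynomial with $\rho(0,0)=1/8$. Its real solutions satisfy $|w|\le\Lambda$, so they tend to $0$ with $t$. It follows that $w^{2N+1}\sim2^{N-3}N!\,t$. Since $\|\bar\psi_\sigma\|=|w|/(1-t)$ and $t\sim\sigma^2$, we obtain (c).

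**Third step: Hypotheses of the algorithm.** Fix $\sigma>0$. With respect to the measure $g(\psi)\varphi_\sigma(\psi)\,d\psi$, the exponentialized model has
$$S(\psi)=\psi,\qquad \Phi(\bar\psi)=\bar\psi/\sigma^2,\qquad \Psi(\bar\psi)=\|\bar\psi\|^2/(2\sigma^2),\qquad \hat\eta(s)=s .$$
This measure has Gaussian tails, so (H1) holds with $\mathcal S=\mathbb R^2$.

We check (H3) by the usual martingale decomposition. By (4.1), the $k$-th draw is $y+\xi_k$, where $y=(1-t)S_{k-1}$ and the density of $\xi_k$ given the past is proportional to
$$\frac{Q(y+\xi)}{Q(y)}\,\varphi_{\sqrt t}(\xi).$$
The fraction lies between $e^{-\Lambda\|\xi\|}$ and $e^{\Lambda\|\xi\|}$. The conditional second moment of $\xi_k$ is therefore bounded by a deterministic constant.

Write the conditional mean of $\xi_k$ as $tb_k$, so that $(b_k)$ is bounded. By (H2), the martingale $M_k=\sum_{i\le k}\gamma_i(\xi_i-tb_i)$ is bounded in $L^2$, hence almost surely bounded. The SAEM recursion becomes
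$$S_k-M_k=(1-t\gamma_k)(S_{k-1}-M_{k-1})+t\gamma_k\,(b_k-M_{k-1}).$$
This is a convex combination, so $\|S_k-M_k\|$ never exceeds the larger of $\|S_0\|$ and $\sup_i\|b_i-M_{i-1}\|$. Thus $(S_k)$ is almost surely bounded, which proves (d). $\square$

## 5. CONCLUSION

Exponentializing a model convolves its likelihood with a Gaussian density. For a $C^3$ likelihood, the original gradient at the limit of the SAEM algorithm is therefore $O(\sigma^2)$. The bias is then controlled by the growth of this gradient away from the critical set. This gives the rate of [1], with a better exponent, in every case proved there. In several dimensions, derivatives along the coordinate axes do not control that growth, and some further hypothesis is necessary.
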